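\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Cancellation and Optimal Rates\\ for Task-Calibrated Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task calibration reweights $m$ sampled Fourier frequencies so that selected moments are balanced exactly. For Gaussian kernel ridge regression, Eguchi (2026) showed that balancing the prediction influence at a test point lowers the error there from order $m^{-1/2}$ to order $m^{-1}$. We determine how much further calibration can go. When the influence is re-evaluated at the fitted coefficients, $\ell$ rounds of calibration give an error $O_p(m^{-(\ell+1)/2})$ with an explicit limit law, and the limiting weights reproduce the prediction exactly, outside an event of exponentially small probability. The rank does not increase, the weights stay positive, and both closed-form and exponential-tilting weights are covered. Prespecified controls, in contrast, generically need a rank equal to the training sample size to improve on $m^{-1}$. We then let the rank grow and measure the error uniformly over a bounded region of $\R^d$. The smallest error attainable with nonnegative weights is $\exp\{-(1/2+o_p(1))\log m\log\log m\}$, and exponential tilting attains it. The smallest error of any linear combination of the sampled features is $\exp\{-(1/(2d)+o_p(1))(2\,d!\,m)^{1/d}\log m\}$, and the closed-form weights attain it.
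\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) with $m$ random Fourier features \citep{rahimi2007} differs from exact KRR by a Monte Carlo error of order $m^{-1/2}$. Some of this error can be removed after the frequencies have been drawn, by giving each of them a weight. This paper asks how much can be removed in this way, at given test points and over a whole region, and what is lost by requiring the weights to be nonnegative.

We start from the Task-Calibrated Random Features (TCRF) of \citet{eguchi2026}. His Theorem~1 concerns fixed data, one test point and closed-form weights of fixed rank. It states that, if the calibration space contains the prediction influence, then $m$ times the prediction error converges to a quadratic form in Gaussian variables. The influence is computed from the exact KRR solution. The second-order behaviour of exponential tilting (ET) and the theory for growing rank are left open there.

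Our first result is that the second-order error can be cancelled at the same rank, together with every later order. It suffices to evaluate the influence at the coefficients of the calibrated fit itself. This echoes the finding of \citet{henmi2007} that a quantity estimated on the same sample can serve better than its true value. Theorem~\ref{thm:exact} shows that repeated calibration solves the resulting fixed-point equation and gains a factor $m^{-1/2}$ in each round. The first round gives Eguchi's limit, now also for ET, and the fixed point has zero error. The finite-sample bounds do not involve the sample size $n$ or the dimension $d$, and the exact KRR solution is not required as an input. Adaptation of the controls is necessary: for generic data, no prespecified space of rank below $n$ improves on $m^{-1}$ (Proposition~\ref{prop:barrier}).

Our second result concerns the whole predictor. Theorem~\ref{thm:rates} identifies the best uniform error attainable from a Gaussian frequency sample, including the constant in the exponent, both for nonnegative weights and for arbitrary linear combinations of the features. Both errors decay faster than every power of $m$. They are attained by ET and by the closed-form weights, respectively, with polynomial controls of growing degree. The lower bounds hold for every dataset with distinct inputs and a nonzero response.

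Several ingredients are classical. The weights are those of \citet{deville1992} and \citet{kim2010}, and low-order moment matching for random features is due to \citet{shen2017}. Our iteration contains a step of iterative refinement with a random-feature preconditioner, as in \citet{avron2017} and, for general sketches, \citet{pilanci2016}. Repeated tilting along an updated influence function is familiar from targeted likelihood \citep{vdl2006}. What we add is a set of positive, exactly balanced frequency weights whose ordinary ridge fit has no error at the chosen points.

The closest results on uniform approximation are the following. \citet{dao2017} bound the kernel error of any nonnegative quadrature rule that is exact to degree $s$. They suggest fitting such rules on random nodes, without determining the degree that can be reached. \citet{hlo2023} relate this feasibility problem to Tukey depth, and the hypercontractive estimates of \citet{hol2023} show that $O(8^sr)$ Gaussian samples suffice for $r$ polynomial controls. Combining these results would give the form of our nonnegative upper bound, with the constant $1/(2\log8)$ in place of $1/2$. We find the true threshold $m=e^{(1+o(1))s}$, and prove that no other choice of nonnegative weights gives a better exponent. The general bounds of \citet{hayakawa2026} for positive reweighting apply to many more kernels but do not go beyond $m^{-1}$. For signed weights, the growing-rank theory of \citet{portier2019} assumes bounded leverage, which Gaussian polynomial controls lack. \citet{ming2025,ming2026} prove spectral convergence for approximation from random Fourier spaces. Their multivariate rate for classes of entire functions is $\exp(-cL^{1/d}\log L)$ with $L$ of order $m/\log m$. For KRR predictors we remove this logarithmic loss and find the exact constant.

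Section~\ref{sec:framework} fixes the notation. Section~\ref{sec:main} presents the results, and Section~\ref{sec:discussion} discusses their scope. The polynomial estimates behind Theorem~\ref{thm:rates} are proved in the Appendix.

\section{Framework}
\label{sec:framework}

\subsection{Calibration weights}

Let $Z,Z_1,\ldots,Z_m$ be independent with law $q_0=N(0,I_d)$. Write
\[
P_m[F]=\frac1m\sum_{j=1}^mF(Z_j),\qquad P_m[wF]=\frac1m\sum_{j=1}^mw_jF(Z_j).
\]
A control vector is a function $c:\R^d\to\R^r$ with $\E c(Z)=0$ and positive definite covariance $\Sigma_c$. Its coordinates span the calibration space $\mathcal C$, whose rank is $r$. Weights are \emph{balanced} on $\mathcal C$ if
\begin{equation}
P_m[w]=1,\qquad P_m[wc]=0.
\label{eq:balance}
\end{equation}
Put $\tilde c=(1,c^\top)^\top$. We consider balanced weights of the form
\[
w_j=\phi\bigl(\xi^\top\tilde c(Z_j)\bigr),\qquad \xi=(\xi_0,\ldots,\xi_r)^\top.
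\]
The \emph{closed-form weights} have $\phi(u)=1+u$, and they minimise $P_m[w^2]$ among all balanced weights. The \emph{ET weights} have $\phi(u)=e^u$. In both cases \eqref{eq:balance} says that $\xi$ minimises the convex function
\begin{equation}
P_m\bigl[\Phi(\xi^\top\tilde c)\bigr]-\xi_0,\qquad \Phi'=\phi.
\label{eq:dual}
\end{equation}
For a centred function $F$, we write $F^\perp$ for its residual after orthogonal projection onto $\mathcal C$ in $L_2(q_0)$. We write $\G$ for the centred Gaussian process with $\E[\G F\,\G F']=\E[F(Z)F'(Z)]$. Both operations act entrywise on vectors and matrices.

\subsection{Frequency approximation in KRR}

After rescaling the inputs, the Gaussian kernel is
\[
k(x,x')=e^{-\|x-x'\|^2/2}=\E\cos\bigl(Z^\top(x-x')\bigr).
\]
Given data $(X_i,y_i)_{i=1}^n$ and $\lambda>0$, define
\[
(A_Z)_{ii'}=\cos\bigl(Z^\top(X_i-X_{i'})\bigr),\qquad (a_Z(x))_i=\cos\bigl(Z^\top(x-X_i)\bigr),
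\]
with expectations $K$ and $k_x$. The exact predictor is $f_K(x)=k_x^\top\alpha$, where $R=(K+n\lambda I_n)^{-1}$ and $\alpha=Ry$. For weights $w$, put
\[
E_w=P_m[wA_Z]-K,\qquad e_w=P_m[wa_Z(x)]-k_x,\qquad \widehat R_w=(K+E_w+n\lambda I_n)^{-1}.
\]
The weighted fit has coefficients $\hat\alpha_w=\widehat R_wy$ and predictor $\hat f_w(x)=(k_x+e_w)^\top\hat\alpha_w$. The subscript $1$ refers to unit weights. For nonnegative $w$, this fit is ridge regression on the features $(w_j/m)^{1/2}(\cos Z_j^\top x,\sin Z_j^\top x)$.

Let $t=Rk_x$, and define the centred functions
\[
g(Z)=a_Z(x)-k_x-(A_Z-K)t,\qquad h(Z)=(A_Z-K)\alpha.
\]
The prediction influence is $b_x=g^\top\alpha$. Since $\hat\alpha_w-\alpha=-RE_w\hat\alpha_w=-\widehat R_wE_w\alpha$, we have
\begin{equation}
\hat f_w(x)-f_K(x)=(e_w-E_wt)^\top\hat\alpha_w,
\label{eq:error}
\end{equation}
and $e_w-E_wt=P_m[wg]$ when $P_m[w]=1$. This identity is also the basis of the proof in \citet{eguchi2026}. Throughout, probabilities refer to the frequencies only.

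\section{Main result}
\label{sec:main}

\subsection{Self-consistent task calibration}

Balancing $b_x$ makes $P_m[wg]$ orthogonal to $\alpha$. By \eqref{eq:error}, the error vanishes if $P_m[wg]$ is instead orthogonal to $\hat\alpha_w$. This is still a single constraint, but it depends on the weights, and we solve it by iteration.

In this subsection $x=(x_1,\ldots,x_J)$ is a list of test points. Thus $k_x$, $a_Z(x)$, $t$ and $g$ have $J$ columns, and \eqref{eq:error} is an identity in $\R^J$. For $\vartheta=(u,v)\in\R^n\times\R^{n\times J}$, define
\[
c_\vartheta(Z)=
\begin{pmatrix}
\{a_Z(x)-k_x-(A_Z-K)v\}^\top u\\ c'(Z)
\end{pmatrix}\in\R^r,
\]
where $c'$ is a possibly empty vector of further bounded, centred controls. Each $c_\vartheta$ is exactly centred. At $\vartheta_*=(\alpha,t)$ we obtain $c=(b_{x_1},\ldots,b_{x_J},c'^\top)^\top$. We assume that its covariance $\Sigma_c$ is positive definite, and denote its span by $\mathcal C$.

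Choose either weight family, and let $w(\vartheta)$ be the weights balanced on $c_\vartheta$. Round $\ell\ge1$ computes $w^{(\ell)}=w(\vartheta_{\ell-1})$ and $\vartheta_\ell=(u_\ell,v_\ell)=\Psi(\vartheta_{\ell-1})$, where
\[
\Psi(u,v)=\Bigl(\hat\alpha_{w(u,v)},\; v+\widehat R_1\{k_x-(K+n\lambda I_n)v\}\Bigr).
\]
The \emph{exact start} is $\vartheta_0=\vartheta_*$, for which the first round is TCRF. The \emph{random-feature start} is $\vartheta_0=(\widehat R_1y,\widehat R_1k_x)$. With this start, $K$ enters only through one product $Kv$ in each round, and every linear system involving a Gram matrix can be solved in feature space.

To describe the limit laws, put $\dot c_u=(u^\top g,0)^\top\in\R^r$ for $u\in\R^n$, and define the Gaussian $n\times n$ matrix $\mathcal T$ by
\[
\mathcal Tu=R\Bigl\{\E[hc^\top]\Sigma_c^{-1}\G\dot c_u^\perp+\E[h^\perp\dot c_u^\top]\Sigma_c^{-1}\G c\Bigr\}.
\]

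\begin{theorem}[Cancellation to all orders]
\label{thm:exact}
The following statements hold for closed-form and for ET weights, with an absolute constant $C_0$.
\begin{enumerate}
\item[(a)] Let $M\ge2$ be an upper bound for $\lambda^{-1}$, $\|y\|/\sqrt n$, $r$, $\|\Sigma_c^{-1}\|$ and $\sup_z\|c'(z)\|$. Suppose that $0<\delta\le1/2$ and
\[
\rho=M^{C_0}\sqrt{\log(1/\delta)/m}\le1/2.
\]
With probability at least $1-\delta$, for either start and all $\ell\ge1$, the weights $w^{(\ell)}$ exist, lie in $[1-\rho,1+\rho]$, and satisfy
\[
\|\hat f_{w^{(\ell)}}(x)-f_K(x)\|\le\rho^{\ell+1}.
\]
On the same event $\vartheta_\ell$ converges to a point $\vartheta_\infty$, and $w^{(\infty)}=w(\vartheta_\infty)$ satisfies
\[
\hat f_{w^{(\infty)}}(x_i)=f_K(x_i),\qquad i=1,\ldots,J.
\]
\item[(b)] For fixed data, $\lambda$ and controls, the exact start and each $\ell\ge1$, as $m\to\infty$,
\begin{equation}
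m^{(\ell+1)/2}\bigl(\hat f_{w^{(\ell)}}(x)-f_K(x)\bigr)\xrightarrow{d}-(\G g^\perp)^\top\mathcal T^{\ell-1}R\,\G h^\perp.
\label{eq:limit}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Divide $K$, $A_Z$ and the ridge $n\lambda$ by $n$, divide $k_x$, $a_Z(x)$ and $y$ by $\sqrt n$, and multiply $u$ and $v$ by $\sqrt n$. This leaves the controls, weights and predictions unchanged. Arrays are measured in Frobenius norm and linear maps in operator norm. We write $\lesssim$ for an inequality up to a factor $M^C$, where $C$ is absolute and does not depend on $C_0$. Put $\varepsilon=\sqrt{\log(1/\delta)/m}$. Since $\varepsilon\le M^{-C_0}$, any quantity $\lesssim\sqrt\varepsilon$ is below a prescribed power of $1/M$ once $C_0$ is large.

In these units $\|\vartheta_*\|\lesssim1$, and $H=(A_Z-K,\,a_Z(x)-k_x,\,c'(Z))$ satisfies $\|H\|\lesssim1$. Moreover $c_\vartheta=\Lambda_\vartheta H$ for a linear map $\Lambda_\vartheta$. This map and its derivative in $\vartheta$ have norm $\lesssim1$ when $\|\vartheta-\vartheta_*\|\le1$. The mean of $m$ independent centred Hilbert-space vectors of norm at most $B$ has norm above $a$ with probability at most $2\exp(-ma^2/(2B^2))$ \citep[Theorem~3.5]{pinelis1994}. Hence, with probability at least $1-\delta$,
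\[
\|P_m[H]\|+\|P_m[cc^\top]-\Sigma_c\|\lesssim\varepsilon.
\]
The rest of the proof of (a) is deterministic on this event.

Let $\mathcal B$ be the closed ball of radius $\sqrt\varepsilon$ about $\vartheta_*$, and let $\vartheta\in\mathcal B$. The matrix $P_m[\tilde c_\vartheta\tilde c_\vartheta^\top]$ differs from $\operatorname{diag}(1,\Sigma_c)$ by $\lesssim\sqrt\varepsilon$. The Hessian of \eqref{eq:dual} is therefore at least $I/(4M)$ for $\|\xi\|\le\sqrt\varepsilon$. The gradient at zero has norm $\|\Lambda_\vartheta P_m[H]\|\lesssim\varepsilon$. By convexity, \eqref{eq:dual} has a unique minimiser, and
\begin{equation}
\|\xi\|+\max_j|w_j-1|+\|P_m[wH]\|\lesssim\varepsilon.
\label{eq:small}
\end{equation}
The minimiser is smooth in $\vartheta$ by the implicit function theorem. Let a dot denote the derivative in a unit direction, and suppress the subscript $\vartheta$ and the argument of $\phi'$. Differentiating \eqref{eq:balance} gives
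\begin{equation}
\dot w=\phi'\cdot(\dot\xi^\top\tilde c+\xi^\top\dot{\tilde c}),\qquad
P_m[\phi'\tilde c\tilde c^\top]\dot\xi=-P_m[w\dot{\tilde c}]-P_m[\phi'\tilde c\,\dot{\tilde c}^\top]\xi.
\label{eq:derivative}
\end{equation}
Here $P_m[w\dot{\tilde c}]=(0,\dot\Lambda P_m[wH])$. Thus \eqref{eq:small} yields $\|\dot\xi\|+\max_j|\dot w_j|\lesssim\varepsilon$.

The weights are positive, so $\|\widehat R_w\|\le M$. Write $\Psi(u,v)=(u^+,v^+)$. Since $P_m[\dot w]=0$,
\begin{equation}
u^+-\alpha=-\widehat R_wE_w\alpha,\quad
\dot u^+=-\widehat R_wP_m[\dot w(A_Z-K)]\hat\alpha_w,\quad
v^+-t=\widehat R_1E_1(v-t).
\label{eq:update}
\end{equation}
It follows that $\|\Psi(\vartheta)-\vartheta_*\|\lesssim\varepsilon$ on $\mathcal B$, and that $\Psi$ has Lipschitz constant $\lesssim\varepsilon$ there. So $\Psi$ is a contraction of $\mathcal B$. Both starts lie within $\lesssim\varepsilon$ of $\vartheta_*$, and therefore
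\[
\|\vartheta_\ell-\vartheta_{\ell-1}\|+\|v_{\ell-1}-t\|\le(M^C\varepsilon)^\ell,\qquad\ell\ge1.
\]
For $w=w^{(\ell)}$, balance states that $(e_w-E_wv_{\ell-1})^\top u_{\ell-1}=0$. Subtracting this from \eqref{eq:error} gives
\begin{equation}
\hat f_w(x)-f_K(x)=(e_w-E_wv_{\ell-1})^\top(u_\ell-u_{\ell-1})+(v_{\ell-1}-t)^\top E_wu_\ell.
\label{eq:round}
\end{equation}
By \eqref{eq:small}, the right-hand side has norm $\lesssim\varepsilon(M^C\varepsilon)^\ell$, which is at most $\rho^{\ell+1}$ for large $C_0$. The contraction principle and continuity give the statement about $w^{(\infty)}$.

(b) Return to the original units. With the exact start, $v_\ell=t$ for every $\ell$. By the proof of (a), the quantities $\vartheta-\vartheta_*$, $\xi$ and $\dot\xi$ are $O_p(m^{-1/2})$ uniformly over the convex hull of the iterates. All remainders below are uniform over that set. Put $\G_m=\sqrt m\,P_m$, and note that $\G_mc_\vartheta=\Lambda_\vartheta\G_mH=\G_mc+o_p(1)$. A Taylor expansion of \eqref{eq:balance} gives $\sqrt m\,\xi=-(0,\Sigma_c^{-1}\G_mc)+o_p(1)$. Hence, for every bounded centred $F$,
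\begin{equation}
\sqrt m\,P_m[wF]=\G_mF^\perp+o_p(1).
\label{eq:projection}
\end{equation}
The derivative of $c_\vartheta$ in the direction $(u,0)$ is $\dot c_u$. By \eqref{eq:derivative} and \eqref{eq:projection}, the first coordinate of $\sqrt m\,\dot\xi$ is $o_p(1)$, and the others equal
\[
-\Sigma_c^{-1}\G_m\dot c_u^\perp+\Sigma_c^{-1}\E[c\,\dot c_u^\top]\Sigma_c^{-1}\G_mc+o_p(1).
\]
Substitution in the formula for $\dot w$ yields
\[
\sqrt m\,P_m[\dot wh]=-\E[hc^\top]\Sigma_c^{-1}\G_m\dot c_u^\perp-\E[h^\perp\dot c_u^\top]\Sigma_c^{-1}\G_mc+o_p(1).
\]
Let $\mathcal T_m$ be $\mathcal T$ with $\G_m$ in place of $\G$. Integrating the derivative in \eqref{eq:update} from $u_{\ell-1}$ to $u_\ell$, we obtain
\[
\sqrt m(u_{\ell+1}-u_\ell)=(\mathcal T_m+o_p(1))(u_\ell-u_{\ell-1}).
\]
Also $\sqrt m(u_1-u_0)=-R\,\G_mh^\perp+o_p(1)$. By \eqref{eq:round}, the error in round $\ell$ is $P_m[w^{(\ell)}g]^\top(u_\ell-u_{\ell-1})$. Now \eqref{eq:projection}, the multivariate central limit theorem and the continuous mapping theorem give \eqref{eq:limit}.
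\end{proof}

For $\ell=J=1$ and closed-form weights, \eqref{eq:limit} is Theorem~1 of \citet{eguchi2026} for bounded controls and $b_x\ne0$. In his notation, $\G g^\perp=\mathcal V-\mathcal URk_x$ and $\G h^\perp=\mathcal U\alpha$. In particular, ET has the same second-order limit. Taking $\rho=1/2$ in (a) shows that, for $m\ge3M^{2C_0}$, exact cancellation fails with probability at most $\exp\{-m/(4M^{2C_0})\}$. The rank, the number of test points and $\lambda^{-1}$ may thus grow as a small power of $m$, provided that the other quantities bounded by $M$ do not grow faster.

\subsection{Prespecified calibration spaces}

Theorem~\ref{thm:exact} uses as few as one control for each test point, but that control depends on the sampled frequencies. The next result gives the rank that is needed if the controls are chosen beforehand, even with full knowledge of the data. Here $x$ is a single test point.

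\begin{proposition}[Rank needed by prespecified controls]
\label{prop:barrier}
Suppose that the vectors $\pm(x-X_i)$ and $\pm(X_i-X_{i'})$, $i<i'$, are all distinct, and that $\alpha$ has at least three nonzero entries. Let $w$ be the closed-form or ET weights for a fixed space $\mathcal C$ of bounded controls, of rank $r<n$. Put $\kappa=1$ if $b_x\in\mathcal C$ and $\kappa=1/2$ otherwise. Then $m^\kappa(\hat f_w(x)-f_K(x))$ has a limit law with no atom at zero. On the other hand, there is a fixed space of rank $n$ for which the error is zero whenever the calibrated predictor is defined.
\end{proposition}

\begin{proof}
We first show that the $2n$ coordinates of $(g,h)$ are linearly independent. Suppose that $u^\top g+v^\top h=0$. The cosines with the listed lags and the constant function are linearly independent. The lags $x-X_i$ therefore give $u=0$, and the other lags give $v_i\alpha_{i'}+v_{i'}\alpha_i=0$ for $i\ne i'$. For three indices with $\alpha_i\ne0$, the ratios $v_i/\alpha_i$ have pairwise sums zero, and so they vanish. The remaining equations give $v=0$.

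The derivation of \eqref{eq:projection} applies to any fixed bounded controls, and \eqref{eq:error} can be written as
\[
\hat f_w(x)-f_K(x)=P_m[wb_x]-P_m[wg]^\top\widehat R_wP_m[wh].
\]
If $b_x\notin\mathcal C$, the limit is the nondegenerate normal variable $\G b_x^\perp$. Otherwise it is $-(\G g^\perp)^\top R\,\G h^\perp$. The vector $(\G g^\perp,\G h^\perp)$ has a density on a subspace of dimension at least $2n-r>n$. The quadratic form $(u,v)\mapsto u^\top Rv$ is nondegenerate on $\R^{2n}$, so it cannot vanish identically on that subspace. Its zero set therefore has probability zero. Finally, if $\mathcal C$ is spanned by the coordinates of $g$, then $P_m[wg]=0$ and \eqref{eq:error} vanishes.
\end{proof}

\subsection{Calibration with growing rank}

Fix $d$ and a bounded open set $\mathcal X\subset\R^d$ containing the training inputs, and put
\[
\Delta(f)=\sup_{x\in\mathcal X}|f(x)-f_K(x)|.
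\]
Every weighted predictor belongs to the span $\mathcal S_m$ of the $2m$ functions $\cos Z_j^\top x$ and $\sin Z_j^\top x$.

For even $s$, let $\mathcal P_s$ be the space of polynomials of degree at most $s$ with $p(-z)=p(z)$. Its dimension satisfies $N(s)\sim s^d/(2\,d!)$. We calibrate on $\mathcal C_s=\{p\in\mathcal P_s:\E p(Z)=0\}$, which is spanned by Hermite polynomials and needs no pilot computation. For ET we take the largest even degree $\hat s$ at which the weights exist, and call the predictor $\hat f_{\rm ET}$. This degree is finite, because $\prod_j(\|z\|^2-\|Z_j\|^2)^2$ cannot be integrated exactly on the sample. For the closed-form weights we take the largest even $s_m$ with
\[
N(s_m)\le m-m/\log\log m,
\]
allow negative weights, and call the predictor $\hat f_{\rm CF}$.

\begin{theorem}[Optimal uniform rates]
\label{thm:rates}
Fix $\lambda>0$ and any dataset with distinct inputs and $y\ne0$. As $m\to\infty$, the following statements hold.
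\begin{enumerate}
\item[(a)] The selected degree satisfies $\hat s/\log m\to_p1$. Both $\Delta(\hat f_{\rm ET})$ and $\inf_{w\ge0}\Delta(\hat f_w)$ are of the form
\[
\exp\Bigl\{-\Bigl(\frac12+o_p(1)\Bigr)\log m\,\log\log m\Bigr\}.
\]
\item[(b)] Both $\Delta(\hat f_{\rm CF})$ and $\inf_{f\in\mathcal S_m}\Delta(f)$ are of the form
\[
\exp\Bigl\{-\Bigl(\frac1{2d}+o_p(1)\Bigr)(2\,d!\,m)^{1/d}\log m\Bigr\}.
\]
\end{enumerate}
For each fixed $A$, the upper bounds hold simultaneously for all $n$, all datasets with inputs in $\mathcal X$ and $\|y\|/\sqrt n\le m^A$, and all $\lambda\ge m^{-A}$.
\end{theorem}

\begin{proof}
Let $D$ be the diameter of $\mathcal X$, and define the kernel error
\[
\eta=\sup_{\|u\|\le D}\bigl|P_m[w\cos Z^\top u]-\E\cos Z^\top u\bigr|.
\]
We have $\|E_w\|\le n\eta$, $\|e_w\|\le\sqrt n\,\eta$ and $\|t\|\le1/(\sqrt n\,\lambda)$. If $\eta\le\lambda/2$, then $\widehat R_w$ exists and has norm at most $2/(n\lambda)$. In that case \eqref{eq:error} gives
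\begin{equation}
\Delta(\hat f_w)\le\frac{2\|y\|}{\sqrt n}\,\lambda^{-1}(1+\lambda^{-1})\,\eta.
\label{eq:transfer}
\end{equation}
We bound $\eta$ by the Taylor argument of \citet{dao2017}. The function $\cos a$ differs from its Taylor polynomial of degree $s-2$ by at most $a^s/s!$. Weights balanced on $\mathcal C_s$ integrate $\mathcal P_s$ exactly, so
\begin{equation}
\eta\le\frac1{s!}\sup_{\|u\|\le D}\Bigl\{P_m\bigl[|w|(Z^\top u)^s\bigr]+\E(Z^\top u)^s\Bigr\}.
\label{eq:taylor}
\end{equation}

For nonnegative weights the two terms in braces are equal, and each is at most $D^ss^{s/2}$. Thus $\eta\le2(eD/\sqrt s)^s$. Proposition~\ref{prop:feasible} shows that $\hat s\ge(1-o_p(1))\log m$, which gives the upper bound in (a).

For the closed-form weights, Proposition~\ref{prop:size} bounds $P_m[|w|]$, and $\max_j\|Z_j\|^2\le3\log m$ with probability tending to one. By \eqref{eq:taylor}, with probability tending to one,
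\[
\eta\le\sqrt m\,(\log m)^{Cs_m}s_m^{-s_m/2}.
\]
Since $s_m\sim(2\,d!\,m)^{1/d}$, this gives the upper bound in (b). The weights and $\eta$ do not depend on the data, so \eqref{eq:transfer} also proves the last assertion.

The matching lower bounds are Propositions~\ref{prop:lower-positive} and~\ref{prop:lower-span}. Finally, for fixed $\epsilon>0$ and large $m$, the inequality $\hat s\ge(1+\epsilon)\log m$ would make the upper bound for $\Delta(\hat f_{\rm ET})$ smaller than the lower bound in (a). Its probability therefore tends to zero.
\end{proof}

Both rates have the form $s^{-(1/2+o_p(1))s}$, where $s$ is the degree that can be balanced. Signed weights are limited by the number of frequencies. Nonnegative weights are limited by the range of the frequencies, about $\sqrt{2\log m}$, and this is why the constant in (a) does not depend on $d$. The infimum in (a) allows the weights to depend on the exact solution in any way, so no choice of task directions or rank rule can improve that exponent.

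\section{Discussion}
\label{sec:discussion}

The order $m^{-1}$ in the theorem of \citet{eguchi2026} is the best that a prespecified space of low rank can generically achieve. It can be passed in two ways. Adapting the controls to the fit removes the error at chosen points. Increasing the rank reduces the error over a whole region faster than any power of $m$, and Theorem~\ref{thm:rates} measures the cost of insisting on nonnegative weights.

These results concern the accuracy of the weighted representation, and we make no claim about running time or empirical performance. Each round in Theorem~\ref{thm:exact} multiplies by $K$, and a user who needs only the values $f_K(x_i)$ could read them from $v_\ell^\top y$. The exponent $C_0$ has not been optimised. Theorem~\ref{thm:rates} is asymptotic in fixed dimension, its $o_p(1)$ terms may decrease slowly, and the signed weights in part (b) can be large enough to require extended precision. Approximately centred controls and the particular pilot-based rank rules used in Eguchi's experiments are not analysed here.

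\begin{thebibliography}{99}
\small

\bibitem[Avron et~al.(2017)]{avron2017}
H.~Avron, K.~L. Clarkson and D.~P. Woodruff. Faster kernel ridge regression using sketching and preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 38:1116--1138, 2017.

\bibitem[Brudnyi and Ganzburg(1973)]{brudnyi1973}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 7:345--356, 1973.

\bibitem[Dao et~al.(2017)]{dao2017}
T.~Dao, C.~De~Sa and C.~R\'e. Gaussian quadrature for kernel features. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Deville and S\"arndal(1992)]{deville1992}
J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382, 1992.

\bibitem[Eguchi(2026)]{eguchi2026}
S.~Eguchi. Task-calibrated random features via influence-based error cancellation. arXiv:2611.07209, 2026.

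\bibitem[Floyd and Warmuth(1995)]{floyd1995}
S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21:269--304, 1995.

\bibitem[Hayakawa(2026)]{hayakawa2026}
S.~Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

\bibitem[Hayakawa et~al.(2023a)]{hlo2023}
S.~Hayakawa, T.~Lyons and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields}, 185, 2023a. arXiv:2101.04250.

\bibitem[Hayakawa et~al.(2023b)]{hol2023}
S.~Hayakawa, H.~Oberhauser and T.~Lyons. Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures. \emph{Proc. R. Soc. A}, 479, 2023b. arXiv:2210.05787.

\bibitem[Henmi et~al.(2007)]{henmi2007}
M.~Henmi, R.~Yoshida and S.~Eguchi. Importance sampling via the estimated sampler. \emph{Biometrika}, 94:985--991, 2007.

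\bibitem[H\"ormander(1983)]{hormander1983}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem[Indritz(1961)]{indritz1961}
J.~Indritz. An inequality for Hermite polynomials. \emph{Proc. Amer. Math. Soc.}, 12:981--983, 1961.

\bibitem[Kim(2010)]{kim2010}
J.~K. Kim. Calibration estimation using exponential tilting in sample surveys. \emph{Survey Methodology}, 36:145--155, 2010.

\bibitem[Mhaskar and Saff(1984)]{mhaskar1984}
H.~N. Mhaskar and E.~B. Saff. Extremal problems for polynomials with exponential weights. \emph{Trans. Amer. Math. Soc.}, 285:203--234, 1984.

\bibitem[Ming and Yu(2025)]{ming2025}
P.~Ming and H.~Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371, 2025.

\bibitem[Ming and Yu(2026)]{ming2026}
P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

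\bibitem[Pilanci and Wainwright(2016)]{pilanci2016}
M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17(53):1--38, 2016.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Portier and Segers(2019)]{portier2019}
F.~Portier and J.~Segers. Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.}, 56:1168--1186, 2019.

\bibitem[Rahimi and Recht(2007)]{rahimi2007}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem[Shen et~al.(2017)]{shen2017}
W.~Shen, Z.~Yang and J.~Wang. Random features for shift-invariant kernels with moment matching. In \emph{AAAI Conference on Artificial Intelligence}, 2017.

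\bibitem[van~der Laan and Rubin(2006)]{vdl2006}
M.~J. van~der Laan and D.~Rubin. Targeted maximum likelihood learning. \emph{Int. J. Biostat.}, 2(1), 2006.

\end{thebibliography}

\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}
\numberwithin{lemma}{section}

\section{Calibration weights of high degree}

In this section constants $C$ depend only on $d$. The union bounds in both propositions are sample-compression arguments in the sense of \citet{floyd1995}.

\subsection{Existence of positive weights}

The next lemma rests on the fact that a polynomial of degree $s$ times $e^{-\|z\|^2/2}$ is concentrated in a ball of radius about $\sqrt{2s}$. This is a restricted-range inequality of the kind studied by \citet{mhaskar1984}. We prove the form that we need.

\begin{lemma}[Depth of the Gaussian moments]
\label{lem:depth}
Let $\epsilon>0$. For all large $s$, every nonzero polynomial $p$ of degree at most $s$ with $\E p(Z)=0$ satisfies $\Pr(p(Z)<0)\ge e^{-(1+3\epsilon)s}$.
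\end{lemma}

\begin{proof}
Let $V_s$ be the space of functions $p(z)e^{-\|z\|^2/2}$ with $\deg p\le s$, with norms taken under Lebesgue measure. It has an orthonormal basis of at most $B=(s+1)^d$ Hermite functions. These are bounded by one \citep{indritz1961}, and they are eigenfunctions of $-\nabla^2+\|z\|^2$ with eigenvalues at most $2s+d$. For $F\in V_s$ it follows that $\sum_i\|z_iF\|_2^2\le(2s+d)\|F\|_2^2$. Since $z_iF\in V_{s+1}$, induction gives
\[
\int\|z\|^{2\nu}F(z)^2\,dz\le(2s+2\nu+d)^\nu\|F\|_2^2,\qquad\nu=1,2,\ldots.
\]
Now take $F=pe^{-\|z\|^2/2}$, normalised so that $\|F\|_1=1$. Its Hermite coefficients are at most one in absolute value, so $\|F\|_\infty\le B$ and $\|F\|_2^2\le B$. Put $L^2=2(1+2\epsilon)s$ and $\nu=\lceil\epsilon s\rceil$. For large $s$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\int_{\|z\|>L}|F|\Bigr)^2\le B(2s+2\nu+d)^\nu\int_{\|z\|>L}\|z\|^{-2\nu}dz\le CBL^d\Bigl(\frac{2s+2\nu+d}{L^2}\Bigr)^\nu,
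\]
which tends to zero. Since $\int F=0$, the negative part of $F$ has integral $1/2$, of which at least $1/4$ comes from $\|z\|\le L$. Thus $F<0$ on a subset of this ball of volume at least $1/(4B)$. The Gaussian density on the ball is at least $(2\pi)^{-d/2}e^{-(1+2\epsilon)s}$, and the claim follows.
\end{proof}

\begin{proposition}[Feasible ET degree]
\label{prop:feasible}
Let $\epsilon>0$, and let $s$ be the largest even integer not exceeding $(\log m)/(1+4\epsilon)$. The ET weights on $\mathcal C_s$ exist with probability tending to one.
\end{proposition}

\begin{proof}
Put $r=N(s)-1=O(\log^dm)$, and consider the polyhedral cone of those $p\in\mathcal C_s$ with $p(Z_j)\ge0$ for all $j$. A nonzero polynomial vanishes only on a null set, so almost surely the evaluations at the $Z_j$ span the dual of $\mathcal C_s$, and the cone contains no line. If it is not $\{0\}$, it has an extreme ray. This ray is determined up to sign by $r-1$ linearly independent equations $p(Z_j)=0$. Conditionally on the frequencies in these equations, Lemma~\ref{lem:depth} applies to each of the other frequencies. The probability that the cone is not $\{0\}$ is therefore at most
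\[
2m^{r-1}\exp\bigl\{-(m-r+1)\,m^{-(1+3\epsilon)/(1+4\epsilon)}\bigr\}\longrightarrow0.
\]
When the cone is $\{0\}$, the convex function $p\mapsto P_m[e^{-p}]$ tends to infinity along every ray in $\mathcal C_s$, so it has a minimiser $p$. The first-order condition shows that the weights $e^{-p(Z_j)}/P_m[e^{-p}]$ are balanced.
\end{proof}

\subsection{Size of the closed-form weights}

For $p(z)=\sum_\gamma p_\gamma z^\gamma$ and $\tau>0$, define the submultiplicative norm
\[
[p]_\tau=\sum_\gamma|p_\gamma|\tau^{|\gamma|}.
\]
Let $\deg p\le s$, where $s\ge1$. Since $\E|Z^\gamma|\le s^{|\gamma|/2}$ for $|\gamma|\le s$,
\begin{equation}
\E|p(Z)|\le[p]_{\sqrt s}\le s^{s/2}[p]_1.
\label{eq:moment}
\end{equation}
We use the Remez inequality of \citet{brudnyi1973}: if a measurable set $U$ occupies at least a fraction $\theta$ of the volume of a convex body in $\R^d$, then the supremum of $|p|$ on the body is at most $(4d/\theta)^s\sup_U|p|$. Expansion in products of Chebyshev polynomials shows that $[p]_\tau\le C^s\sup_{[-\tau,\tau]^d}|p|$. Hence, if $U$ occupies at least a fraction $\theta$ of $[-\tau,\tau]^d$,
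\begin{equation}
[p]_\tau\le(C/\theta)^s\sup_U|p|.
\label{eq:remez}
\end{equation}
It follows that there is a constant $C_1$, depending only on $d$, such that
\begin{equation}
\Pr\bigl(|p(Z)|\le\theta^{C_1s}[p]_1\bigr)\le\theta,\qquad p\ne0,\quad0<\theta\le1/2.
\label{eq:smallball}
\end{equation}
Indeed, suppose that $\Pr(|p(Z)|\le a)>\theta$, and take $\tau=\sqrt{2d/\theta}$. By Chebyshev's inequality, the set $\{|p|\le a\}\cap[-\tau,\tau]^d$ has Gaussian measure, and hence volume, at least $\theta/2$. Then \eqref{eq:remez} gives $[p]_1\le[p]_\tau\le\theta^{-Cs}a$, and any $C_1>C$ will do.

\begin{proposition}[Closed-form weights at nearly full rank]
\label{prop:size}
For large $m$ and $s=s_m$, the closed-form weights on $\mathcal C_s$ exist almost surely. With probability at least $1-2^{-m}$, they satisfy
\[
P_m[|w|]\le\sqrt m\,(\log m)^{Cs}s^{s/2}.
\]
\end{proposition}

\begin{proof}
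Put $N=N(s)$. Almost surely, the values at any $N$ of the frequencies determine an element of $\mathcal P_s$ uniquely. The closed-form weights therefore exist, and
\[
\mathcal K=\{p\in\mathcal P_s:\max_j|p(Z_j)|\le1\}
\]
is a bounded polytope. Each vertex is the interpolant of signs $\pm1$ at some $N$ frequencies. There are at most $3^m$ choices of indices and signs.

Put $\theta=6^{-\log\log m}$, and fix one such choice. Its interpolant $p$ is independent of the other $m-N\ge m/\log\log m$ frequencies. If $[p]_1\ge\theta^{-C_1s}$, then by \eqref{eq:smallball} the conditional probability that $p\in\mathcal K$ is at most $\theta^{m-N}\le6^{-m}$. So, with probability at least $1-2^{-m}$, every vertex has $[p]_1\le\theta^{-C_1s}$. By \eqref{eq:moment},
\[
\max_{p\in\mathcal K}\E p(Z)\le(\log m)^{Cs}s^{s/2}.
\]
By linear programming duality, this maximum equals $P_m[|w'|]$ for some balanced weights $w'$. The closed-form weights minimise $P_m[w^2]$, so
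\[
P_m[|w|]\le P_m[w^2]^{1/2}\le P_m[w'^2]^{1/2}\le\sqrt m\,P_m[|w'|].\qedhere
\]
\end{proof}

\section{Lower bounds for the uniform error}

We work under the assumptions of Theorem~\ref{thm:rates}, and constants may now depend on the data, $\lambda$ and $\mathcal X$. Distinct inputs make $K$ positive definite, and $y\ne0$ gives $\alpha\ne0$. For $v\in\R^n$, put $\beta_v(z)=\sum_iv_ie^{\ii z^\top X_i}$, and write $\beta=\beta_\alpha$. Choose $\omega\in(0,1]$ such that $X_i+[-\omega,\omega]^d\subset\mathcal X$ for every $i$. For even $s\ge2$, define
\[
\chi_s(z)=\prod_{i=1}^d\left(\frac{\sin(\omega z_i/s)}{\omega z_i/s}\right)^s.
\]
This is the Fourier transform of the usual cut-off obtained by convolving uniform densities \citep[Section~1.3]{hormander1983}. We have $0\le\chi_s\le1$. Since $\sin(a)/a\ge1-a^2/6$, we also have $\chi_s\ge3^{-d}$ on $[-2\sqrt s,2\sqrt s]^d$.

\begin{lemma}[Polynomial certificates]
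\label{lem:certificate}
Let $p$ be a real polynomial of degree at most $s$. Suppose that either
\begin{enumerate}
\item[(i)] $f\in\mathcal S_m$ and $p(\pm Z_j)=0$ for all $j$, or
\item[(ii)] $f=\hat f_w$ with $w\ge0$, and $p(\pm Z_j)\le0$ for all $j$.
\end{enumerate}
Then
\[
\int p\,\chi_s|\beta|^2\,dq_0\le(C\sqrt s)^s\,[p]_{\sqrt s}\,\Delta(f).
\]
\end{lemma}

\begin{proof}
Put $a=\omega/s$. The functions $\sin(az_i)/(az_i)$ and $\sin(az_i)/a$ are Fourier transforms of complex measures on $[-a,a]$, of total variation $1$ and $1/a$ respectively. Each $z^\gamma\chi_s(z)$ with $|\gamma|\le s$ is a product of $s$ such factors in each coordinate. Hence $p(z)\chi_s(z)=\int e^{\ii z^\top u}\,d\zeta(u)$ for a complex measure $\zeta$ on $[-\omega,\omega]^d$ with
\[
\|\zeta\|\le[p]_{s/\omega}\le(\sqrt s/\omega)^s[p]_{\sqrt s}.
\]
Now $f_K(x)=\int e^{\ii z^\top x}\bar\beta(z)\,dq_0(z)$, while $f(x)=\int e^{\ii z^\top x}\,d\mu(z)$ for a complex measure $\mu$ on the points $\pm Z_j$. For any $v\in\R^n$, Fubini's theorem gives
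\begin{equation}
\begin{aligned}
\Bigl|\int p\chi_s\beta_v\bar\beta\,dq_0-\int p\chi_s\beta_v\,d\mu\Bigr|
&=\Bigl|\sum_iv_i\int(f_K-f)(X_i+u)\,d\zeta(u)\Bigr|\\
&\le\|v\|_1\|\zeta\|\,\Delta(f).
\end{aligned}
\label{eq:pairing}
\end{equation}
In case (i) the integral against $\mu$ vanishes, and we take $v=\alpha$.

In case (ii) we may assume that $\Delta(f)\le1$, because otherwise \eqref{eq:moment} suffices. Take $v=\hat\alpha_w$. We can choose $\mu=\bar\beta_v\cdot(2m)^{-1}\sum_jw_j(\delta_{Z_j}+\delta_{-Z_j})$, so the integral against $\mu$ in \eqref{eq:pairing} is real and nonpositive. The ridge equations read $n\lambda v_i=y_i-f(X_i)$ and $n\lambda\alpha_i=y_i-f_K(X_i)$. They imply
\[
\sup_z|\beta_v(z)-\beta(z)|\le\|v-\alpha\|_1\le\Delta(f)/\lambda.
\]
Thus $\|v\|_1\le C$. By \eqref{eq:moment}, replacing $\beta_v$ by $\beta$ in the integral against $q_0$ changes it by at most $C[p]_{\sqrt s}\Delta(f)$. Taking real parts in \eqref{eq:pairing} completes the proof.
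\end{proof}

\begin{proposition}[Nonnegative weights]
\label{prop:lower-positive}
As $m\to\infty$,
\[
\inf_{w\ge0}\Delta(\hat f_w)\ge\exp\{-(1/2+o_p(1))\log m\log\log m\}.
\]
\end{proposition}

\begin{proof}
Put $L=\sqrt{2\log m}$. With probability tending to one, the first coordinates of all the $Z_j$ lie in $[-L,L]$. Fix $\epsilon\in(0,1)$, and let
\[
a=(1+\epsilon)L/2,\qquad\nu=\lceil(1+\epsilon)a^2\rceil,\qquad s=2\nu+2\sim(1+\epsilon)^3\log m.
\]
With $\mathrm{He}_i$ denoting the monic Hermite polynomials for the standard normal law, define
\[
q(z)=e^{-a^2/2}\sum_{i=0}^\nu\frac{a^i}{i!}\mathrm{He}_i(z_1),\qquad p(z)=(z_1^2-L^2)q(z)^2.
\]
Then $p(\pm Z_j)\le0$ for all $j$. The Hermite generating function gives $\sum_{i\ge0}a^i[\mathrm{He}_i]_\tau/i!=e^{a\tau+a^2/2}$. Hence $[q]_{\sqrt s}\le e^{a\sqrt s}\le e^s$, and $[p]_{\sqrt s}\le C^s$.

The untruncated series for $q$ equals $q_\infty(z)=e^{az_1-a^2}$, and $q_\infty^2\,dq_0$ is the law of $Z+2a\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Orthogonality and the Poisson tail bound give
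\[
\int(q-q_\infty)^2\,dq_0=e^{-a^2}\sum_{i>\nu}\frac{a^{2i}}{i!}\le e^{-c_\epsilon a^2}
\]
for some $c_\epsilon>0$. In particular $\int|q^2-q_\infty^2|\,dq_0=o(L^{-2})$. The function
\[
W(z)=\min\{z_1^2-L^2,1\}\,\chi_s(z)|\beta(z)|^2
\]
is bounded in absolute value by $CL^2$, so
\[
\int p\chi_s|\beta|^2\,dq_0\ge\int Wq^2\,dq_0=\E W(Z+2a\mathbf e_1)+o(1).
\]
The event $\|Z\|\le\epsilon L/2$ has probability $1-o(L^{-2})$. On this event, for large $m$, the point $z=Z+2a\mathbf e_1$ satisfies $z_1^2-L^2\ge1$ and lies in $[-2\sqrt s,2\sqrt s]^d$. Therefore
\[
\E W(Z+2a\mathbf e_1)\ge3^{-d}\,\E|\beta(Z+2a\mathbf e_1)|^2-o(1)\ge3^{-d}\lambda_{\min}(K)\|\alpha\|^2-o(1).
\]
The last step holds because the expectation is the Hermitian form of $K$ at the vector with entries $\alpha_ie^{2\ii a\mathbf e_1^\top X_i}$. Lemma~\ref{lem:certificate}(ii) now gives $\Delta(\hat f_w)\ge(C\sqrt s)^{-s}$ for all $w\ge0$. Since $\epsilon$ is arbitrary, the result follows.
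\end{proof}

For the linear span we need a polynomial that vanishes at every frequency and has a large integral. Squaring a polynomial that vanishes on the sample would double the degree and lose a factor two in the exponent. We instead interpolate at most of the frequencies, and use a square only for the few at which interpolation is unstable.

\begin{proposition}[Arbitrary linear combinations]
\label{prop:lower-span}
As $m\to\infty$,
\[
\inf_{f\in\mathcal S_m}\Delta(f)\ge\exp\{-(1/(2d)+o_p(1))(2\,d!\,m)^{1/d}\log m\}.
\]
\end{proposition}

\begin{proof}
We first show that, for large even $s$ and every real polynomial $S$ with $\deg S\le s$ and $[S]_{\sqrt s}=1$,
\begin{equation}
\int S^2\chi_s|\beta|^2\,dq_0\ge C^{-s}.
\label{eq:square}
\end{equation}
The function $|\beta|^2$ is bounded, and its average over $[-\sqrt s,\sqrt s]^d$ tends to $\|\alpha\|^2$ because the inputs are distinct. It is therefore at least $\|\alpha\|^2/2$ on a fraction at least $2\theta_0$ of this cube, for some fixed $\theta_0>0$. By \eqref{eq:remez}, $|S|\ge C^{-s}$ outside a fraction $\theta_0$ of the cube. Both $\chi_s$ and the Gaussian density are at least $C^{-s}$ on the cube. This proves \eqref{eq:square}.

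Let $s_0$ be the least even integer with $N(s_0)\ge m$, so that $s_0\sim(2\,d!\,m)^{1/d}$. Fix $\epsilon\in(0,1/2)$ and $0<\theta<\epsilon^{2d}$. For each $j$, choose $p_j\in\mathcal P_{s_0}$ with $[p_j]_1=1$ that vanishes at the other $m-1$ frequencies and is a measurable function of those frequencies alone. Call $j$ \emph{good} if $|p_j(Z_j)|>\theta^{C_1s_0}$, and \emph{bad} otherwise. By \eqref{eq:smallball} and Markov's inequality, with probability at least $1-\sqrt\theta-o(1)$ there are at most $\sqrt\theta\,m$ bad indices and $\max_j\|Z_j\|^2\le3\log m$. We work on this event.

Let $\nu$ be the least even integer with $\nu\ge(1+\epsilon)s_0$, and let $s$ be the least even integer with $s\ge\nu+2\epsilon s_0$. The even polynomials of degree at most $\epsilon s_0$ form a space of dimension $(\epsilon^d+o(1))m>\sqrt\theta\,m$. One of them, $q$, therefore vanishes at all bad frequencies and has $[q]_{\sqrt s}=1$. Define
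\[
I(z)=s^{-\nu/2}\sum_{j\ \mathrm{good}}(\mathbf e_1^\top Z_j)^\nu\,\frac{p_j(z)}{p_j(Z_j)},\qquad
p(z)=\bigl\{(z_1/\sqrt s)^\nu-I(z)\bigr\}q(z)^2.
\]
The polynomial $p$ is even and has degree at most $s$. Its first factor vanishes at the good frequencies and its second at the bad ones, so $p(\pm Z_j)=0$ for all $j$. Since $\log s\sim d^{-1}\log m$,
\[
[I]_{\sqrt s}\le m\,(3\log m)^{\nu/2}\,\theta^{-C_1s_0}\,s^{(s_0-\nu)/2}
=\exp\{-(\epsilon/2+o(1))\,s_0\log s_0\}.
\]
This is eventually smaller than $C^{-s}$ for every fixed $C$. In particular $[p]_{\sqrt s}\le2$. Apply \eqref{eq:square} to $S=(z_1/\sqrt s)^{\nu/2}q$, and \eqref{eq:moment} to $Iq^2$. For large $m$ we obtain
\[
\int p\chi_s|\beta|^2\,dq_0\ge C^{-s}-\|\alpha\|_1^2\,[I]_{\sqrt s}\ge C^{-s}/2.
\]
Lemma~\ref{lem:certificate}(i) gives $\Delta(f)\ge(C\sqrt s)^{-s}$ for all $f\in\mathcal S_m$, where $s\sim(1+3\epsilon)s_0$ and $C$ does not depend on $\theta$. Letting $\theta$ decrease to zero shows that this bound holds with probability tending to one. Since $\epsilon$ is arbitrary, the proof is complete.
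\end{proof}

\end{document}
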